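\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Mean--Variance Learning under Stochastic Volatility and Jumps:\\ Minimax Regret, Lower Bounds, and a Learnability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Jia and Zhou bound the Sharpe-ratio regret of continuous-time mean--variance learning over $N$ episodes by $\sqrt N$, up to logarithms, in Black--Scholes markets. They ask for an extension to stochastic volatility and jumps. We show that when both are present, no learner can retain this bound in general. Our market has one stock with a constant expected return, traded without constraints. Its observable variance is a stationary Heston process with Feller ratio $\nu>1$, independent of the Brownian noise in the price. For a known jump-size law, an intensity affine in the variance, and parameters in a box, we find the minimax regret up to constant factors. It is $N^{1-a/2}$, $(\log N)^2$ or $\log N$ according as an explicit index $a$ is below, at or above $2$. Every exponent in $(0,1)$ occurs. With Lipschitz intensities, exponents arbitrarily close to $1$ are forced along a subsequence in a single fixed market. Finally, let the jump measure be unknown, of bounded variance, and Lipschitz in the log-variance. Then one learner has sublinear regret in all such markets if $\nu>2$, and no learner does if $\nu<2$.
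\end{abstract}

\section{Introduction}

This paper asks how far regret guarantees for continuous-time mean--variance (MV) learning extend beyond the Black--Scholes market. \citet{HJZ} let an investor observe independent episodes of an unknown market. They measure regret by the accumulated gap between the optimal Sharpe ratio and that of her current policy. For their actor--critic algorithm they prove a bound of order $\sqrt N$, up to logarithms, when prices are geometric Brownian motions. Their concluding section names stochastic volatility and jumps as the features missing from this analysis, and poses the extension as an open problem.

There are reasons to expect the extension to hold. \citet{GLZ} show that the same learning algorithms apply with or without jumps. A small investor sees all prices whatever she does, so she pays nothing for exploration. Moreover, in the parametric model studied below, either feature alone allows regret $O(\log N)$ (Remark~\ref{rem:alone}).

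The two features together behave differently. With a constant expected return $\mu$, the optimal leverage is $\mu$ divided by the sum of the diffusive variance $v$ and the jump variance. It is therefore large in calm periods. A small change in the jump intensity is hard to detect, yet it changes the optimal leverage by a constant factor when $v$ is comparably small. The cost of learning then depends on how much weight the MV criterion gives to the calmest states. We compute this weight when $v$ is a stationary Heston process with Feller ratio $\nu>1$, independent of the Brownian motion that drives a single stock. All our results concern this setting, with unconstrained trading.

We make three contributions. First, we treat jump intensities that are affine in $v$, with a known jump-size law and three unknown parameters in a box. Theorem~\ref{thm:affine} gives the minimax regret up to constants. When the index $a$ in \eqref{eq:index} is below $2$, the regret is of order $N^{1-a/2}$. This exceeds $\sqrt N$ exactly when $a<1$, and it can be arbitrarily close to linear. The lower bound covers all learners, model-free or not, including those that adapt within an episode. The upper bound comes from a plug-in rule that limits the time spent invested at each level of volatility.

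Second, the constant in the bound of \citet{HJZ} may depend on the market, and a minimax bound does not exclude a guarantee of that form. Theorem~\ref{thm:fixed} does, for Lipschitz intensities and centered jumps. If $a<\nu+1$, every learner has regret at least of order $N^{1-a/(\nu+1)}$ along a subsequence in some fixed market.

Third, we let the whole jump measure be unknown, subject to bounded variance and Lipschitz dependence on $\log v$. Theorem~\ref{thm:threshold} shows that sublinear regret in every such market is attainable if $\nu>2$ and unattainable if $\nu<2$. So the most general form of the open problem, a sublinear guarantee across jump-diffusions with stochastic volatility, has a negative answer.

\subsection*{Related Literature}

\paragraph{Regret in continuous time}
The MV problem was solved by \citet{ZL} and formulated as a learning problem by \citet{WZ}. We use the regret criterion of \citet{HJZ}, which is the closest work. With constant coefficients, \citet{CYZ} obtain a nearly inverse-linear Sharpe-ratio gap for the last iterate. A recent preprint (arXiv:2612.36300) studies convergence of MV learning with observed or latent volatility. For other control problems, \citet{BGHZ} and \citet{BHX} prove nearly logarithmic regret in parametric diffusion models with constant noise covariance. \citet{GHZ} prove nearly square-root regret in linear--convex models with jumps. We know of no earlier regret lower bound for MV learning with stochastic volatility and jumps.

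\paragraph{Lower bounds}
The square-root lower bound of \citet{SF} for linear--quadratic control comes from the cost of exploration, which is absent here. Our exponents are closer to those governed by margin conditions in classification \citep{AT}; see \citet{WBG} for minimax exponents in policy learning. The passage from a prior to a fixed market in Theorem~\ref{thm:fixed} follows \citet{AL}. Hiding a moment in a rare event goes back to \citet{BS}, and the diagonal construction in Theorem~\ref{thm:threshold} is in the spirit of \citet{GPM}.

\paragraph{Volatility, jumps and portfolio choice}
The variance process is that of \citet{Heston}, and affine jump intensities are used by \citet{Bates} and \citet{Pan}. Leverage inversely proportional to variance appears in \citet{CV} and \citet{MM}. That unobserved crashes can matter is the peso problem \citep{Rietz}. Lemma~\ref{lem:moments} is a special case of known MV theory \citep{CK}, proved here for completeness. The index $a$ is the shifted Bessel index of \citet{Yor}; what is new is its role as a regret exponent.

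\medskip
Section~\ref{sec:form} sets up the problem. Section~\ref{sec:affine} gives the algorithm and the minimax rate, and Section~\ref{sec:fixed} gives the results for fixed markets. Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Mean--Variance Learning with Volatility and Jumps}\label{sec:form}

\subsection{Market environment}

Fix a horizon $T>0$ and constants $\kappa,\bar v,\xi>0$. The interest rate is zero. The variance follows
\begin{equation}\label{eq:cir}
\dd v(t)=\kappa(\bar v-v(t))\,\dd t+\xi\sqrt{v(t)}\,\dd B(t),\qquad \nu:=2\kappa\bar v/\xi^2>1 .
\end{equation}
It starts from its stationary law $\pi(\dd v)\propto v^{\nu-1}e^{-2\kappa v/\xi^2}\dd v$. Since $\nu>1$, it never reaches zero. The cumulative return $R$, defined by $\dd R=\dd S/S_-$, satisfies
\begin{equation}\label{eq:return}
\dd R(t)=\mu\,\dd t+\sqrt{v(t)}\,\dd W(t)+\int\zeta\,\big[J(\dd t,\dd\zeta)-\Pi(v(t),\dd\zeta)\,\dd t\big].
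\end{equation}
Here $\mu>0$, and $W$ is a Brownian motion independent of $v$. Given $(v,W)$, $J$ is a Poisson random measure with intensity $\Pi(v(t),\dd\zeta)\dd t$ and marks in $(-1,\infty)\setminus\{0\}$. We assume that $\int(1+\zeta^2)\Pi(v,\dd\zeta)$ is locally bounded on $(0,\infty)$.

A \emph{market} is a pair $M=(\mu,\Pi)$, and $\p_M$ is the law of the path of $(R,v)$ on $[0,T]$. Put
\[
\Sigma(v)=v+\int\zeta^2\,\Pi(v,\dd\zeta),\quad
\phi^*=\frac{\mu}{\Sigma},\quad q=\frac{\mu^2}{\Sigma},\quad
Q=\int_0^Tq(v(t))\,\dd t,\quad L=\E e^{-Q}\in(0,1).
\]
Let $\V$ be the $\sigma$-field generated by the whole path of $v$.

\subsection{Portfolios and the oracle}

A \emph{portfolio} $u$ is a predictable functional of the path of $(R,v)$, giving the amount held in the stock. Its wealth is $x(t)=x_0+G^u(t)$, where $G^u(t)=\int_0^tu\,\dd R$. We call $u$ \emph{admissible} in $M$ if $\E_M[\int_0^Tu^2\dd t\mid\V]<\infty$ almost surely and $G^u(T)\in L^2(\p_M)$. The first condition excludes doubling strategies and is weaker than the usual square integrability. The Sharpe ratio is
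\[
\SR_M(u)=\frac{\E_MG^u(T)}{\sqrt{\operatorname{Var}_MG^u(T)}},
\]
and we set it to zero if $u$ is inadmissible or $G^u(T)=0$. By Lemma~\ref{lem:moments}, its maximum is
\[
\SR_M^*=\sqrt{1/L-1}<\infty,
\]
attained by $u(t)=-\phi^*(v(t))(x(t-)-w)$ for any $w>x_0$. This is the affine policy of \citet{HJZ} with a state-dependent coefficient.

\subsection{Learners and regret}

Episodes are independent with law $\p_M$. A \emph{learner} chooses the portfolio $u_n$ measurably from the paths of $(R,v)$ in the first $n-1$ episodes and an independent random seed. Since $u_n$ is an arbitrary portfolio, it may also learn during episode $n$.\footnote{Randomization during an episode can be included by adding to the path an independent coordinate whose law does not depend on $M$. The proofs are unchanged.} The regret is
\[
\Reg_N(M)=\sum_{n=1}^N\E_M D_M(u_n),\qquad D_M(u):=\SR_M^*-\SR_M(u).
\]
Our rates are expressed through the index
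\begin{equation}\label{eq:index}
a(b)=\sqrt{(\nu-1)^2+8b/\xi^2},\qquad b>0 .
\end{equation}
The letters $c,C$ denote positive constants that may change between lines and do not depend on $n$ or $N$.

\section{The Minimax Regret in the Affine Market}\label{sec:affine}

Fix a probability law $F$ on $(-1,\infty)\setminus\{0\}$ with mean $m_1$ and finite second moment $m_2$. For example, every jump may be a fall of $10\%$. Fix $0<\underline\mu<\bar\mu$ and $\bar\lambda_0,\bar\lambda_1>0$. Let $\mathcal M_{\rm aff}$ consist of the markets with
\[
\Pi(v,\dd\zeta)=(\lambda_0+\lambda_1v)F(\dd\zeta),\qquad
(\mu,\lambda_0,\lambda_1)\in\Theta:=[\underline\mu,\bar\mu]\times[0,\bar\lambda_0]\times[0,\bar\lambda_1].
\]

\subsection{The algorithm}

From each episode we record three statistics. Let $Y$ be the total return $R(T)$ with every jump replaced by $m_1$. With $A_1=(0,1]$ and $A_2=(1,\infty)$, let $K_i$ be the number of jumps that occur while $v\in A_i$. Let $U$ be the $2\times2$ matrix whose $i$-th row is $\int_0^T(1,v(t))\one_{A_i}(v(t))\dd t$. Then
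\[
\E Y=\mu T,\qquad \E K=(\E U)(\lambda_0,\lambda_1)^\top .
\]
We solve these equations with sample means in place of expectations and project the solution onto $\Theta$. If there are no data or the system is singular, we use a fixed point of $\Theta$.

Simple plug-in is dangerous. If $\lambda_0$ is underestimated, the conditional second moment of wealth can grow exponentially while $v$ stays small. Algorithm~\ref{alg} controls this by giving each dyadic band of variance a time budget.

\begin{algorithm}[h]
\caption{Plug-in policy with time budgets}\label{alg}
\begin{algorithmic}
\For{$n=1,2,\dots$}
\State Compute $(\hat\mu,\hat\lambda_0,\hat\lambda_1)\in\Theta$ from episodes $1,\dots,n-1$.
\State Set $h=n^{-1/2}$, $\;y(v)=v+m_2\hat\lambda_0$, $\;\hat\Sigma(v)=y(v)+m_2\hat\lambda_1v$, $\;w=x_0+1$.
\State Define the bands $B_j=\{v>0:2^{j-1}h<y(v)\le2^jh\}$ for $j\ge1$.
\State At time $t$, set $\chi(t)=1$ if $v(t)$ lies in a band $B_j$ with $\int_0^t\one_{B_j}(v(s))\dd s<3^jh$.
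\State Otherwise set $\chi(t)=0$.
\State Hold $u_n(t)=-\chi(t)\,\hat\mu\,(x(t-)-w)/\hat\Sigma(v(t))$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm uses $\Theta$, $m_1$ and $m_2$. It does not use $\kappa$, $\bar v$, $\xi$ or $N$.

\subsection{Matching regret bounds}

\begin{theorem}\label{thm:affine}
In the model \eqref{eq:cir}--\eqref{eq:return}, let
\[
b=\frac{\underline\mu^2}{1+m_2\bar\lambda_1},\qquad a=a(b),\qquad
r_N=\begin{cases}N^{1-a/2},&a<2,\\ (\log N)^2,&a=2,\\ \log N,&a>2.\end{cases}
\]
There are $c,C>0$ such that, for all sufficiently large $N$:
\begin{enumerate}
\item[(a)] every learner satisfies $\sup_{M\in\mathcal M_{\rm aff}}\Reg_N(M)\ge c\,r_N$, even if it knows $\kappa,\bar v,\xi$ and $F$;
\item[(b)] Algorithm~\ref{alg} satisfies $\sup_{M\in\mathcal M_{\rm aff}}\Reg_N(M)\le C\,r_N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:affine}. The hard markets differ only in the baseline intensity $\lambda_0$; between jumps they behave identically. After $n$ episodes, $\lambda_0$ is known only to within $h=n^{-1/2}$, so the leverage is uncertain by a constant factor when $v$ is of order $h$. The MV criterion weights a variance path by $e^{-Q}$. Under this weight the occupation density of $v$ behaves like $v^a$ near zero (Lemma~\ref{lem:occ}). A constant relative error in leverage costs an amount of order $1/v$ per unit time. These states therefore cost about $\int_0^hv^{a-1}\dd v\asymp n^{-a/2}$ in episode $n$.

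Any $a\in(0,2)$ is obtained by taking $1<\nu<1+a$ and a suitable $b$. Hence every exponent in $(0,1)$ occurs. Exponents above $1/2$ need no extreme parameters. Take $\kappa=3$, $\bar v=0.04$, $\xi=0.4$, $\underline\mu=0.05$, jumps of size $10\%$ and $\bar\lambda_1=25$. Then $\nu=1.5$ and $a=\sqrt{0.35}$, so the exponent is about $0.70$.

\begin{remark}\label{rem:alone}
Neither feature alone causes polynomial regret. Suppose it is known that there are no jumps, or that $v$ is a positive constant. The plug-in leverage is then $(1-r)\phi^*$, where $r$ is constant within an episode and $\E r^2\le C/n$. By Lemma~\ref{lem:moments}(a) and (d), for $r^2\le1/2$ the gap is at most
\[
C\,\E\big[e^{-(1-r^2)Q}-e^{-Q}\big]\le Cr^2\,\E\big[Qe^{-Q/2}\big]\le Cr^2 .
\]
The gap is always bounded, so the regret is $O(\log N)$ uniformly over $\Theta$.
\end{remark}

\section{Lower Bounds in a Fixed Market}\label{sec:fixed}

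The hard market in Theorem~\ref{thm:affine} changes with $N$. We now keep the market fixed, as in Theorem~4 of \citet{HJZ}.

\subsection{Lipschitz jump intensities}

\begin{theorem}\label{thm:fixed}
Fix $\mu,\lambda_1>0$ and a jump law $F$ with $m_1=0$ and $m_2<\infty$. Suppose that $a:=a(\mu^2/(1+m_2\lambda_1))<\nu+1$. For every learner there is a Lipschitz function $\lambda$ with $\lambda_1v\le\lambda(v)\le2\lambda_1v$ such that the market $M=(\mu,\lambda(v)F)$ satisfies
\[
\limsup_{N\to\infty}\frac{\Reg_N(M)}{N^{1-a/(\nu+1)}}>0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. The exponent exceeds $1/2$ when $a<(\nu+1)/2$, and it tends to $1$ as $a\to0$. In this range no bound of the form $C_M\sqrt N(\log N)^{p_M}$ can hold in all these markets, even with bounded jumps. For the numerical example above, with jumps of $\pm10\%$, the exponent is about $0.76$. We do not claim that this exponent is sharp.

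\subsection{A threshold for sublinear regret}

Let $\mathcal M_{\rm bd}$ be the set of markets for which, with some finite constant $C_M$ and for all $v,v'>0$,
\begin{equation}\label{eq:bd}
\int\zeta^2\,\Pi(v,\dd\zeta)\le C_M,\qquad
\int\zeta^2\,|\Pi(v,\cdot)-\Pi(v',\cdot)|(\dd\zeta)\le C_M|\log v-\log v'| .
\end{equation}

\begin{theorem}\label{thm:threshold}
In the model \eqref{eq:cir}--\eqref{eq:return}:
\begin{enumerate}
\item[(a)] If $\nu>2$, there is a learner with $\Reg_N(M)=o(N)$ for every $M\in\mathcal M_{\rm bd}$.
\item[(b)] If $1<\nu<2$, then for every $\mu>0$ and every learner there is $M=(\mu,\Pi)\in\mathcal M_{\rm bd}$ with $\limsup_N\Reg_N(M)/N>0$. Its jump intensity and jump variance are at most $2$ in every state.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. The condition $\nu>2$ says that the jump-free leverage $\mu/v$ is square integrable under $\pi$. Jumps too rare to have been seen then contribute little variance in the long run. For $\nu<2$, a learner with small regret must eventually use high leverage in ever calmer states, and in each of them the market can hide a large, rare jump. The jump sizes in part (b) are unbounded across states.

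\section{Conclusions}\label{sec:conc}

The square-root Sharpe-ratio guarantee for Black--Scholes markets does not extend in general to markets with both stochastic volatility and jumps. In the affine model the minimax rate is set by the index $a$. When the jump measure is unknown, even sublinear regret fails for $1<\nu<2$. These lower bounds pass to every class of markets that contains ours, so a general theory must either restrict the calm states or compare against a leverage-constrained oracle.

We have not determined the rates when volatility and price shocks are correlated, or when the expected return depends on $v$. The case $\nu=2$ of Theorem~\ref{thm:threshold} and the sharp exponent for Lipschitz intensities also remain open.

\appendix
\section*{Appendix}
\section{Preliminary Results}

We write $\|\cdot\|_M$ for the norm of $L^2(\p_M)$ and drop $M$ when it is clear. A gain written without a time argument inside this norm, or inside $\E$, is taken at time $T$. In time integrals, functions of $v$ are evaluated at $v(t)$.

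\subsection{Second-moment identities}

A \emph{leverage} $\phi$ is a predictable functional of $v$ alone that is bounded on each path. Let $X^\phi$ solve $\dd X=-\phi X_-\dd R$ with $X(0)=1$. The portfolio $\phi X^\phi_-$ has gain $1-X^\phi$. Write $X^*=X^{\phi^*}$, $u^*=\phi^*X^*_-$, $G^*=1-X^*$ and $\beta(t)=\exp(-\int_t^Tq\,\dd s)$.

\begin{lemma}\label{lem:moments}
In any market the following hold.
\begin{enumerate}
\item[(a)] For leverages $\phi,\psi$,
\[
\E[X^\phi(t)X^\psi(t)\mid\V]=\exp\int_0^t\big[-q+\Sigma(\phi-\phi^*)(\psi-\phi^*)\big]\dd s .
\]
\item[(b)] If $u$ is admissible and $Z=Z_0+G^u$ with $Z_0$ constant, then
\[
\E[\beta(t)Z(t)^2]=Z_0^2L+\E\int_0^t\beta\,\Sigma\,(u+\phi^*Z)^2\dd s .
\]
\item[(c)] We have $|\SR(u)|\le\SR(u^*)=\sqrt{1/L-1}$ and $\|G^*\|^2=1-L$. If $\SR(u)>0$, there is $\alpha>0$ with $\|\alpha G^u\|\le1$ and $\|G^*-\alpha G^u\|^2\le D(u)$.
\item[(d)] For admissible $u$, $D(u)\le C(\|1-G^u\|^2-L)$. The constant is uniform for $L$ in compact subsets of $(0,1)$.
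\end{enumerate}
\end{lemma}

\begin{proof}
Given $\V$, the process $R(t)-\mu t$ is a square-integrable martingale with deterministic predictable variation $\int\Sigma\,\dd t$. The functions $\Sigma$ and $\phi^*$ are bounded along the path. So the processes in (a) and (b) have conditionally square-integrable suprema, and the martingale terms in It\^o's formula have conditional mean zero. The product $X^\phi X^\psi$ has relative drift $-\mu\phi-\mu\psi+\Sigma\phi\psi$, which gives (a). The drift of $\beta Z^2$ is $\beta(qZ^2+2\mu uZ+\Sigma u^2)$, which gives (b).

By (a), $u^*$ is admissible and $\|1-G^*\|^2=L$. By (b) with $Z_0=-1$, no admissible gain is closer to $1$. Hence $G^*$ is the orthogonal projection of $1$ onto the linear space of admissible gains, and $\|G^*\|^2=\E G^*=1-L$. For an admissible gain $G\ne0$, the projection of $1$ onto its span is $\alpha G$ with $\alpha=\E G/\|G\|^2$. Thus $\|\alpha G\|\le1$ and
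\[
\frac1{1+\SR(u)^2}=\|1-\alpha G\|^2=L+\|G^*-\alpha G\|^2 .
\]
Since $s\mapsto1/(1+s^2)$ is $1$-Lipschitz, (c) follows.

For (d), let $l=\|1-G\|^2\ge L$. If $l\le(1+L)/2$, then $\E G>0$ and $1/(1+\SR(u)^2)\le l$. Hence $D(u)\le\sqrt{1/L-1}-\sqrt{1/l-1}\le C(l-L)$. Otherwise $D(u)\le2\SR^*\le4\SR^*(l-L)/(1-L)$.
\end{proof}

\subsection{The weighted occupation measure}

For measurable $V\ge0$, define a measure on $(0,\infty)$ by
\[
\omega_V(A)=\E\Big[e^{-\int_0^TV(v(t))\dd t}\int_0^T\one_A(v(t))\,\dd t\Big].
\]
For $b>0$ let $a=a(b)$ and $\gamma=(a-\nu+1)/2>0$. Then
\begin{equation}\label{eq:gamma}
\gamma(\gamma+\nu-1)=2b/\xi^2=:\bar b,\qquad \nu-1+2\gamma=a .
\end{equation}

\begin{lemma}\label{lem:occ}
\begin{enumerate}
\item[(a)] If $V(v)\le b/v$ for all $v$, then $\omega_V(\dd v)\ge c\,v^a\dd v$ on $(0,1]$. The constant is uniform for $b$ in bounded sets.
\item[(b)] Suppose $\gamma<1$, $\eta>0$ and $V(v)\ge(b/v)(1-\eta/v)^+$ for all $v$. Then $\omega_V(\dd v)\le C(v+\eta)^{2\gamma}\pi(\dd v)$, with $C$ independent of $\eta$ and $V$.
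\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(t,v)=\E[\exp(-\int_0^tV\dd s)\mid v(0)=v]$. The stationary process \eqref{eq:cir} is reversible, so the Markov property gives
\begin{equation}\label{eq:rev}
\omega_V(\dd v)=\Big(\int_0^Tg(t,v)\,g(T-t,v)\,\dd t\Big)\pi(\dd v).
\end{equation}
The generator is $\mathcal Af=\frac{\xi^2}{2}(vf''+\nu f')-\kappa vf'$.

(a) For $f(v)=v^\gamma e^{-v}$, \eqref{eq:gamma} gives
\[
\frac{\mathcal Af}{f}=\frac bv+\frac{\xi^2}{2}(v-2\gamma-\nu)+\kappa(v-\gamma)\ge V-c_1,
\qquad c_1=\xi^2(\gamma+\nu/2)+\kappa\gamma .
\]
So $e^{c_1t-\int_0^tV\dd s}f(v(t))$ is a bounded local submartingale on $[0,T]$. Hence $g(t,v)\ge e^{-c_1T}f(v)/\sup f\ge cv^\gamma$ for $v\le1$. Now use \eqref{eq:rev} and \eqref{eq:gamma}.

(b) Write $x=v/\eta$ and $\delta=\min\{1,\bar b/(2\gamma)\}$. Define
\[
p(x)=\gamma\big(1-(2/x)^\delta\big)^+,\qquad f(v)=\exp\int_0^{v/\eta}\frac{p(x)}x\,\dd x .
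\]
The function $f$ is nondecreasing, $C^1$ and piecewise $C^2$. It is comparable to $(1+v/\eta)^\gamma$, with constants free of $\eta$. For $x>2$, put $\tau=(2/x)^\delta\ge2/x$. Then
\[
\frac{v(vf''+\nu f')}{f}=xp'+p(p+\nu-1)\le\gamma\delta\tau+\bar b(1-\tau)\le\bar b(1-1/x).
\]
For $x<2$, $f$ is constant. Thus $\mathcal Af\le Vf$ for $x\ne2$.

Choose $x_1$ with $2p(x_1)=\gamma$, and set
\[
H=v+x_1\eta+\tfrac12\xi^2(\nu-1)t,\qquad \bar g(t,v)=e^{\kappa\gamma t}f(v)H^{-\gamma}.
\]
Direct differentiation gives
\[
\frac{(\partial_t-\mathcal A+V)\bar g}{\bar g}
=\Big(V-\frac{\mathcal Af}{f}\Big)+\kappa\gamma\Big(1-\frac vH\Big)
+\frac{\gamma\xi^2}{2H}\Big[1+2p-(\gamma+1)\frac vH\Big].
\]
The bracket is nonnegative: for $x\ge x_1$ we have $2p\ge\gamma$, and for $x\le x_1$ we have $v/H\le1/2$ and $\gamma<1$. Therefore $s\mapsto e^{-\int_0^sV}\bar g(t-s,v(s))$ is a nonnegative local supermartingale. Since $\bar g(0,\cdot)\ge c\eta^{-\gamma}$, we obtain
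\[
g(t,v)\le C\eta^\gamma\bar g(t,v)\le C(v+\eta)^\gamma t^{-\gamma}.
\]
Insert this in \eqref{eq:rev}. The time integral converges because $\gamma<1$.
\end{proof}

\subsection{Comparison of two markets}

We say that $M'$ \emph{adds jumps to $M$ at rate at most $\varepsilon$} if, for every $v$, the measure $\Pi'(v,\cdot)-\Pi(v,\cdot)$ is nonnegative, has mass at most $\varepsilon$, and has first moment $\mu'-\mu$. The two markets then have the same drift between jumps, and $M'$ is obtained by superposing further jumps on $M$. Given the rest of the path, none of these occurs with probability at least $e^{-\varepsilon T}$. Hence
\begin{equation}\label{eq:dom}
\p_{M'}\ge e^{-\varepsilon T}\p_M .
\end{equation}
In particular, a stochastic integral under $\p_{M'}$ is a version of the same integral under $\p_M$. Primes denote quantities of $M'$.

\begin{lemma}\label{lem:two}
Suppose $M'$ adds jumps to $M$ at rate at most $\varepsilon$. Let $\Lambda=e^{\varepsilon T}$ and $\rho=1-\max\{L,L'\}$. Every portfolio $u$ satisfies
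\[
D_M(u)+D_{M'}(u)\ge\frac{\rho}{9\Lambda}\inf_{\theta\in\mathbb R}\int\Big(\frac{\phi'^*}{\phi^*}-\theta\Big)^2q\,\dd\omega_q .
\]
\end{lemma}

\begin{proof}
Let $g$ be the left side and $d=\inf_\theta\|G'^*-\theta G^*\|_M$. We first show that $d^2\le9\Lambda g/\rho$. By \eqref{eq:dom}, $\|\cdot\|_M^2\le\Lambda\|\cdot\|_{M'}^2$. So $d^2\le\Lambda$, and we may assume $g<\rho/4$.

Both optimal Sharpe ratios are at least $\rho$. Hence $u$ has positive Sharpe ratio in both markets and is admissible in both. Let $G=G^u$, and take $\alpha,\alpha'$ from Lemma~\ref{lem:moments}(c). Then
\[
\alpha\|G\|_M\ge\sqrt\rho-\sqrt g\ge\sqrt\rho/2,\qquad \alpha'\|G\|_M\le\sqrt\Lambda .
\]
Thus $\alpha'/\alpha\le2\sqrt{\Lambda/\rho}$, and
\[
d\le\|G'^*-\alpha'G\|_M+\frac{\alpha'}{\alpha}\|\alpha G-G^*\|_M\le3\sqrt{\Lambda g/\rho}.
\]

It remains to bound $d$ from below. Put $r=1-\phi'^*/\phi^*$ and $\langle f_1,f_2\rangle=\int_0^Tqf_1f_2\,\dd t$. We have
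\[
G'^*-\theta G^*=(1-\theta)X^0-X^{\phi'^*}+\theta X^{\phi^*},
\]
where $X^0=1$. Apply Lemma~\ref{lem:moments}(a) in $M$ to each product and expand the exponentials. The constant terms cancel because the three coefficients sum to zero. We get
\[
\E_M[(G'^*-\theta G^*)^2\mid\V]=e^{-Q}\sum_{k\ge1}
\frac{(1-\theta)^2\langle1,1\rangle^k-2(1-\theta)\langle1,r\rangle^k+\langle r,r\rangle^k}{k!}.
\]
Every summand is nonnegative by Cauchy--Schwarz. The first equals $\int_0^Tq(\phi'^*/\phi^*-\theta)^2\dd t$. Keep this summand and take expectations.
\end{proof}

Suppose further that $\Pi=\lambda(v)F$ and $\Pi'=\lambda'(v)F$, with $\lambda'>0$. The observed path is the same function of $(v,W,J)$ in both markets. The divergence formula for Poisson random measures gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\p_M\|\p_{M'})\le T\int\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\dd\pi
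\le T\int\frac{(\lambda'-\lambda)^2}{\lambda'}\,\dd\pi .
\end{equation}
Any two probability laws satisfy $\int\min(\dd P,\dd P')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ \citep[Lemma~2.6]{Tsy}. Apply this to the data available before episode $n$. For nonnegative functions $f,f'$ of the portfolio, it gives
\begin{equation}\label{eq:test}
\E_Mf(u_n)+\E_{M'}f'(u_n)\ge\tfrac12e^{-n\,\mathrm{KL}(\p_M\|\p_{M'})}\inf_u\,[f(u)+f'(u)] .
\end{equation}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

Constants in this proof are uniform over $\Theta$. Since $c/(1+v)\le q\le C/v$, the number $L$ stays in a compact subset of $(0,1)$. For $0<h\le1$ put
\[
I(h)=1+\int_h^1v^{a-3}\dd v .
\]
This is of order $h^{a-2}$, $\log(e/h)$ or $1$ according as $a<2$, $a=2$ or $a>2$. In all cases $h^{a-2}\le CI(h)$.

\subsubsection*{The lower bound}

Let $\eta\le1/4$ be small. For $0\le\ell\le2\eta$, let $M_\ell$ have
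\[
\lambda_0=\ell,\qquad\lambda_1=\bar\lambda_1,\qquad\mu=\underline\mu+2\eta|m_1|+\ell m_1 .
\]
These markets lie in $\mathcal M_{\rm aff}$ for small $\eta$. Fix $n\ge\eta^{-2}$ and $\ell\in[0,\eta]$, and put $\delta=n^{-1/2}\le\eta$. Then $M'=M_{\ell+\delta}$ adds jumps to $M=M_\ell$ at rate $\delta$.

In $M$ we have $q\le(b+C\eta)/v$, and $a(b+C\eta)\le a+C\eta$. On $[\eta,1]$ we also have $q\ge c/v$ and $v^{C\eta}\ge\eta^{C\eta}\ge c$. Lemma~\ref{lem:occ}(a) therefore gives
\[
q\,\dd\omega_q\ge c\,v^{a-1}\dd v\qquad\text{on }[\eta,1].
\]
Let $k=1+m_2\bar\lambda_1$, so that $\Sigma'(v)=kv+m_2(\ell+\delta)$. The ratio $f=\phi'^*/\phi^*$ equals $(\mu'/\mu)(1-m_2\delta/\Sigma')$. For $v\ge\eta$,
\[
f(2v)-f(v)=\frac{\mu'}{\mu}\,\frac{m_2\delta kv}{\Sigma'(v)\Sigma'(2v)}\ge\frac{c\delta}v .
\]
Hence, for every $\theta$,
\[
4\int_\eta^1(f-\theta)^2v^{a-1}\dd v\ge\int_\eta^{1/2}(f(2v)-f(v))^2v^{a-1}\dd v\ge c\,\delta^2I(\eta).
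\]
By Lemma~\ref{lem:two}, $D_M(u)+D_{M'}(u)\ge cI(\eta)/n$ for all $u$. By \eqref{eq:kl},
\[
n\,\mathrm{KL}(\p_M\|\p_{M'})\le\frac T{\bar\lambda_1}\int v^{-1}\pi(\dd v),
\]
which is finite because $\nu>1$.

Write $e_n(\ell)=\E_{M_\ell}D_{M_\ell}(u_n)$. Inequality \eqref{eq:test} gives $e_n(\ell)+e_n(\ell+\delta)\ge cI(\eta)/n$. Integrate over $\ell\in[0,\eta]$ and sum over $n$:
\[
\sup_M\Reg_N(M)\ge\frac1{2\eta}\int_0^{2\eta}\Reg_N(M_\ell)\,\dd\ell
\ge c\,I(\eta)\sum_{\eta^{-2}\le n\le N}\frac1n .
\]
Take $\eta=2N^{-1/2}$ if $a<2$, and $\eta=N^{-1/4}$ if $a\ge2$. This proves (a).

\subsubsection*{Estimation error}

Let $\Delta$ be the largest coordinate error of $(\hat\mu,\hat\lambda_0,\hat\lambda_1)$ in episode $n$. The matrix $\E U$ does not depend on $M$. It is invertible because the $\pi$-mean of $v$ is below $1$ on $A_1$ and above $1$ on $A_2$.

By Jensen's inequality, $\int_0^Tv\,\dd t$ has a finite exponential moment. Given $\V$, the $K_i$ are Poisson, and
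\[
Y=\mu T+\int_0^T\sqrt v\,\dd W+m_1\Big(K_1+K_2-\int_0^T(\lambda_0+\lambda_1v)\dd t\Big)
\]
with a Gaussian stochastic integral. So the entries of $(Y,K,U)$ have an exponential moment bounded uniformly over $\Theta$. The estimator is a Lipschitz function of their sample means on a neighborhood of fixed size of the true means. Bernstein's inequality gives $\p(\Delta>s)\le Ce^{-cns^2}$ for all $s$ below a fixed constant. Since $\Delta$ is bounded, this holds for all $s$ after changing $c$ and $C$. Consequently, for every fixed $C_1$,
\begin{equation}\label{eq:est}
\sup_n\sup_M\E_M\,e^{C_1\sqrt n\,\Delta}<\infty .
\end{equation}

\subsubsection*{The loss in one episode}

Condition on the past episodes, so that the estimates are fixed. We have $y\le\hat\Sigma\le(1+m_2\bar\lambda_1)y$, and hence $\hat\mu^2/\hat\Sigma\ge b/y$. This is the only property of $b$ used below. If $\gamma\ge1$, then $a\ge\nu+1>2$, and we decrease $b$ until $2<a(b)<\nu+1$. This does not change $r_N$. So we may assume $\gamma<1$.

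The algorithm uses the leverage $\phi=\chi\hat\mu/\hat\Sigma$. By Lemma~\ref{lem:moments}(a),
\[
\E[X^\phi(T)^2\mid\V]=e^{-\Gamma},\qquad
\Gamma=\int_0^T(2\mu\phi-\Sigma\phi^2)\dd t=Q-\int_0^T\Sigma(\phi-\phi^*)^2\dd t .
\]
Note that $|\Sigma-\hat\Sigma|\le m_2\Delta(1+v)$ and $v\le y$. When $\chi=1$,
\[
2\mu\phi-\Sigma\phi^2=\frac{\hat\mu^2}{\hat\Sigma}+\frac{2(\mu-\hat\mu)\hat\mu}{\hat\Sigma}-\frac{(\Sigma-\hat\Sigma)\hat\mu^2}{\hat\Sigma^2}
\ge\frac by-C\Delta(1+y^{-2}).
\]
The time budgets give, on every path,
\[
\int_0^T\chi y^{-2}\dd t\le\sum_{j\ge1}\frac{3^jh}{4^{j-1}h^2}=\frac{12}h .
\]
Therefore
\begin{equation}\label{eq:Gamma}
e^{-\Gamma}\le e^{C\Delta/h}\exp\Big(-\int_0^T\chi\,\frac by\,\dd t\Big).
\end{equation}
In particular, $u_n$ is admissible.

Let $\tau_j$ be the total time that $v$ spends in $B_j$. Let $j^*$ be the largest $j\ge1$ with $\tau_j\ge3^jh$, or $0$ if there is none. For $j\ge0$ put $V_j=(b/y)\one_{\{y>2^jh\}}$. On $\{j^*=j\}$ we have $\chi=1$ whenever $y>2^jh$.

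Let $\eta_j=2^jh+m_2\hat\lambda_0$. For $v>\eta_j$ we have $V_j\ge b/(v+\eta_j)\ge(b/v)(1-\eta_j/v)$. Lemma~\ref{lem:occ}(b) thus gives
\begin{equation}\label{eq:Vj}
\omega_{V_j}(\dd v)\le C(y+2^jh)^{2\gamma}\pi(\dd v).
\end{equation}

\emph{Some budget is exhausted.} Let $j\ge1$. On $\{j^*=j\}$, the band $B_j$ contributes at least $b(3/2)^j$ to the integral in \eqref{eq:Gamma}, and $1\le\tau_j/(2^jh)$. Also $\pi(B_j)\le C(2^jh)^\nu$. By \eqref{eq:Vj} and \eqref{eq:gamma},
\[
\E[e^{-\Gamma};\,j^*=j]\le e^{C\Delta/h}e^{-b(3/2)^j}\,\frac{\omega_{V_j}(B_j)}{2^jh}
\le Ce^{C\Delta/h}e^{-b(3/2)^j}(2^jh)^a .
\]
The sum over $j\ge1$ is at most $Ce^{C\Delta/h}h^a\le Ce^{C\Delta/h}h^2I(h)$.

\emph{No budget is exhausted.} On $\{j^*=0\}$ we have $\chi=\one_{\{y>h\}}$. The quantity $\Sigma(\phi-\phi^*)^2$ equals $\mu^2/\Sigma$ if $y\le h$, and $(\hat\mu\Sigma-\mu\hat\Sigma)^2/(\Sigma\hat\Sigma^2)$ if $y>h$. In both cases
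\[
\Sigma(\phi-\phi^*)^2\le C\,\frac{(h+\Delta)^2(1+v)^2}{v\,(y+h)^2}.
\]
Use $e^{-\Gamma}-e^{-Q}\le e^{-\Gamma}(Q-\Gamma)$, then \eqref{eq:Gamma}, then \eqref{eq:Vj} with $j=0$. Since $\gamma<1$ and $y\ge v$,
\[
\E[e^{-\Gamma}-e^{-Q};\,j^*=0]\le Ce^{C\Delta/h}(h+\Delta)^2\int\frac{(1+v)^2}{v}(v+h)^{2\gamma-2}\pi(\dd v).
\]
The integral over $(0,h]$ is at most $Ch^{a-2}$, because $\nu>1$. Over $(h,1]$ it is at most $C\int_h^1v^{a-3}\dd v$, and over $(1,\infty)$ it is bounded. So the whole integral is at most $CI(h)$.

Adding the two cases and using $(h+\Delta)^2\le h^2e^{2\Delta/h}$, we obtain
\[
\|1-G^{u_n}\|^2-L\le Ce^{C\Delta/h}h^2I(h).
\]
Lemma~\ref{lem:moments}(d) and \eqref{eq:est} now give $\E_MD_M(u_n)\le CI(n^{-1/2})/n$. Summing over $n\le N$ proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[1,2]$ and equal to $1$ on $[4/3,5/3]$. For $j\ge1$ let $h_j=4^{-j}$ and $E_j=[4h_j/3,5h_j/3]$. For $\sigma\in\{0,1\}^{\mathbb N}$, let $M_\sigma$ have intensity
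\[
\lambda_\sigma(v)=\lambda_1v\Big(1+\sum_{j\ge1}\sigma_j\psi(v/h_j)\Big).
\]
The bumps have disjoint supports. So $\lambda_1v\le\lambda_\sigma\le2\lambda_1v$, and $\lambda_\sigma$ has Lipschitz constant at most $2\lambda_1(1+\sup|\psi'|)$. In all these markets $c/v\le q\le b/v$, where $b=\mu^2/(1+m_2\lambda_1)$.

Let $M,M'$ differ only in that $\sigma_j=0$ in $M$ and $\sigma_j=1$ in $M'$. Since $m_1=0$, $M'$ adds jumps to $M$ at rate at most $\lambda_1$. The ratio $\phi'^*/\phi^*$ equals $1$ on $[2h_j,4h_j]$ and equals $(1+m_2\lambda_1)/(1+2m_2\lambda_1)<1$ on $E_j$. By Lemma~\ref{lem:occ}(a), each of these intervals has mass at least $ch_j^a$ under $q\,\dd\omega_q$. Lemma~\ref{lem:two} and \eqref{eq:kl} give
\[
\inf_u\,[D_M(u)+D_{M'}(u)]\ge c\,h_j^a,\qquad \mathrm{KL}(\p_M\|\p_{M'})\le C\,h_j^{\nu+1}.
\]

For episode $n$, choose $j$ with $h_j<n^{-1/(\nu+1)}\le4h_j$, and put $\epsilon_n=n^{-a/(\nu+1)}$. Apply \eqref{eq:test} to the losses truncated at $\epsilon_n$. If the $\sigma_i$ are independent fair bits, averaging over those with $i\ne j$ gives
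\[
\E_\sigma\E_{M_\sigma}\min\{D_{M_\sigma}(u_n),\epsilon_n\}\ge c\,\epsilon_n\qquad\text{for all }n .
\]
Thus
\[
Z_N(\sigma)=\frac{\sum_{n\le N}\E_{M_\sigma}\min\{D_{M_\sigma}(u_n),\epsilon_n\}}{\sum_{n\le N}\epsilon_n}
\]
lies in $[0,1]$ and has mean at least $c$. By the reverse Fatou lemma, some $\sigma$ has $\limsup_NZ_N(\sigma)\ge c$. The numerator is at most $\Reg_N(M_\sigma)$, and the denominator is at least $N^{1-a/(\nu+1)}$.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\subsubsection*{A learner for $\nu>2$}

It suffices to define the learner for large $n$. Let $z=\log\log n$ and $H_n=[1/z,z]$. Split $H_n$ into $\lceil n^{1/10}\rceil$ equal cells. On each cell, let $\hat e$ be the sum of the squares of the past jumps $\zeta\le z$ that occurred while $v$ was in the cell, divided by the past time spent there (with $0/0=0$). Let $\hat\mu$ be the sample mean of $R(T)/T$. In episode $n$, use the leverage
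\[
\phi=\one_{H_n}(v)\,\frac{\hat\mu}{v+\hat e(v)}
\]
up to and including the first time $\tau$ at which a jump exceeds $z$. Hold no stock afterwards. The gain is $1-X^\phi(T\wedge\tau)$.

Fix $M\in\mathcal M_{\rm bd}$; constants may now depend on $M$. Put $e=\Sigma-v$ and $e_n(v)=\int_{\zeta\le z}\zeta^2\Pi(v,\dd\zeta)$. One episode contributes to the numerator of $\hat e$ a variable of variance at most $Cz^2$, and to the denominator a variable bounded by $T$. By Chebyshev's inequality and a union bound, with probability tending to $1$ all these sample means, and $\hat\mu$, are within $n^{-1/4}$ of their expectations. Each cell has $\pi$-mass at least $n^{-1/10-o(1)}$. By \eqref{eq:bd}, $e_n$ varies by at most $Cz^2n^{-1/10}$ on a cell. On this event, for large $n$, we therefore have $\sup_{H_n}|\hat e-e_n|\le n^{-1/20}$, and so
\[
\phi=(1+o(1))\,\frac{\mu}{v+e_n}\qquad\text{uniformly on }H_n .
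\]

Condition on past data in this event. Given $\V$, the jumps above $z$ are independent of $W$ and of the other jumps. Before $\tau$, the return agrees with a process having variance rate $v+e_n$ and drift $\mu-\int_{\zeta>z}\zeta\,\Pi(v,\dd\zeta)=\mu-O(1/z)$. The computation in Lemma~\ref{lem:moments}(a), together with $e_n\le e$, gives
\[
\E[X^\phi(t)^2;\,\tau>t\mid\V]\le\exp\Big(-(1-o(1))\int_0^t\one_{H_n}q\,\dd s\Big)\le1 .
\]
By bounded convergence, $\E[X^\phi(T)^2;\tau>T]\le L+o(1)$. By the compensation formula,
\[
\E[X^\phi(\tau)^2;\,\tau\le T]\le T\int\!\!\int_{\zeta>z}(1-\phi\zeta)^2\,\Pi(v,\dd\zeta)\,\pi(\dd v)
\le C\int(1+v^{-2})(e-e_n)\,\dd\pi .
\]
The function $e$ is bounded, $e_n\to e$ pointwise, and $v^{-2}$ is $\pi$-integrable because $\nu>2$. So the last integral tends to zero. Lemma~\ref{lem:moments}(d) gives $D_M(u_n)=o(1)$ on the good event. Since $D_M\le2\SR_M^*$ always, $\E_MD_M(u_n)\to0$. This proves (a).

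\subsubsection*{The markets for $\nu<2$}

Choose $b>0$ with $a=a(b)<1$, which is possible because $\nu<2$. Let $k=\mu^2/b$. For $z\ge2$, the measure
\[
\Pi_z=\frac{\delta_z+2z\,\delta_{-1/2}}{z^2+z/2}
\]
has first moment $0$, second moment $1$ and mass $2/z$. Take $\psi,h_j,E_j$ from Appendix~\ref{app:fixed}. For a sequence $2=z_0\le z_1\le\cdots$ chosen below and $0\le j\le\infty$, let $M_j$ have drift $\mu$ and kernel
\[
\Pi(v,\cdot)=\min\{kv,1\}\,\Pi_{z_0}+\sum_{1\le i\le j}\psi(v/h_i)\,\Pi_{z_i}.
\]
Each $M_j$ satisfies \eqref{eq:bd}, and its jump intensity and jump variance are at most $2$. The market $M_\infty$ adds jumps to $M_{j-1}$ at rate at most $\varepsilon_j=2/z_j$.

In every $M_j$ we have $\mu^2/(v+2)\le q\le b/v+\mu^2$. The lower bound gives $\SR^*_{M_j}\ge\rho_0$ for a constant $\rho_0>0$. The upper bound and Lemma~\ref{lem:occ}(a) give
\begin{equation}\label{eq:Ej}
\omega_q(E_i)\ge e^{-\mu^2T}\omega_{b/v}(E_i)\ge c\,h_i^{a+1}\qquad\text{for all }i\ge1 .
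\end{equation}
Fix $g_j\in(0,\rho_0)$ with $\sqrt{g_j}\,(h_j^{-1/2}+\mu\sqrt T/h_j)\le1$. None of these constants depends on $(z_i)$.

\subsubsection*{A good portfolio for $M_{j-1}$ is a poor one for $M_\infty$}

We claim that, if $\varepsilon_jT\le1/(2j)$ for all $j$, then
\begin{equation}\label{eq:claim}
\limsup_{j\to\infty}\ \sup\{\SR_{M_\infty}(u):D_{M_{j-1}}(u)\le g_j\}\le0 .
\end{equation}
Write $M=M_{j-1}$ and $M'=M_\infty$. Let $D_M(u)\le g_j$. We may assume $\SR_{M'}(u)>0$, so that $u$ is admissible in both markets. By Lemma~\ref{lem:moments}(c), after multiplying $u$ by a positive constant, its gain $G$ satisfies $\|G\|_M\le1$ and $\|G-G^*\|_M^2\le g_j$. For a process $f$ define the seminorm
\[
[f]^2=\E_M\int_0^T\beta(t)f(t)^2\one_{E_j}(v(t))\,\dd t .
\]

With $Z_0=0$, the expression in Lemma~\ref{lem:moments}(b) is nondecreasing in $t$. Apply it in $M$ to $u$ and to $u-u^*$. Since $\Sigma\ge h_j$ on $E_j$, we get
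\[
[G]^2\le T,\qquad[G-G^*]^2\le Tg_j,\qquad h_j\,[u-u^*+\phi^*(G-G^*)]^2\le g_j .
\]
On $E_j$ we have $v\le\Sigma\le(1+k)v$, so $c/h_j\le\phi^*\le\mu/h_j$. The choice of $g_j$ then gives $[u-u^*]\le1$. By Lemma~\ref{lem:moments}(a), $\E_M[\beta(t)X^*(t)^2\mid\V]=e^{-Q}$. With \eqref{eq:Ej}, this yields
\[
[u^*]^2=\int_{E_j}(\phi^*)^2\,\dd\omega_q\ge c\,h_j^{a-1}.
\]

Now apply Lemma~\ref{lem:moments}(b) in $M'$. We have $\beta'\ge\beta$, and $\p_{M'}\ge\p_M/2$ by \eqref{eq:dom}. On $E_j$ we have $\Sigma'\ge1$ and $\phi'^*\le\mu$. Hence
\[
\sqrt2\,\|G\|_{M'}\ge[u+\phi'^*G]\ge c\,h_j^{(a-1)/2}-1-\mu\sqrt T .
\]
The right side tends to infinity because $a<1$.

The measure $\p_{M'}-e^{-\varepsilon_jT}\p_M$ is nonnegative, is dominated by $\p_{M'}$, and has mass at most $\varepsilon_jT$. Cauchy--Schwarz gives $\E_{M'}G\le\|G\|_M+\sqrt{\varepsilon_jT}\,\|G\|_{M'}$. Therefore
\[
\frac{\SR_{M'}(u)}{\sqrt{1+\SR_{M'}(u)^2}}=\frac{\E_{M'}G}{\|G\|_{M'}}\le\frac1{\|G\|_{M'}}+\sqrt{\varepsilon_jT}\longrightarrow0,
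\]
uniformly in $u$. This proves \eqref{eq:claim}.

\subsubsection*{Choice of the jump sizes}

Suppose $z_0,\dots,z_{j-1}$ have been chosen. They determine $M_{j-1}$. If $\Reg_N(M_{j-1})$ is not $o(N)$, this market proves (b). Otherwise choose $N_j\ge j$ with $\Reg_{N_j}(M_{j-1})\le g_jN_j/j$, and set $z_j=\max\{z_{j-1},4jTN_j\}$.

Suppose the construction never stops. Then $\varepsilon_jTN_j\le1/(2j)$ for every $j$, so \eqref{eq:claim} applies. By Markov's inequality, under $M_{j-1}$ the expected fraction of episodes $n\le N_j$ with $D_{M_{j-1}}(u_n)>g_j$ is at most $1/j$. By \eqref{eq:dom}, the laws of the first $N_j$ episodes under $M_{j-1}$ and $M_\infty$ differ by at most $\varepsilon_jTN_j$ in total variation. So under $M_\infty$ this expected fraction is at most $2/j$. With \eqref{eq:claim},
\[
\frac1{N_j}\sum_{n\le N_j}\E_{M_\infty}\SR_{M_\infty}(u_n)\le o(1)+\frac{2\SR^*_{M_\infty}}j\longrightarrow0 .
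\]
Hence $\limsup_N\Reg_N(M_\infty)/N\ge\SR^*_{M_\infty}>0$, which proves (b).\qed

\end{document}
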